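\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{oldresult}[1]{\bigskip\noindent{\bf #1} \em}{\bigskip}
\newcommand{\qed}{\mbox{$\Box$}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Large Errors in Learning Gaussian Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We ask how often a procedure that learns a Gaussian belief network from $m$ cases misjudges at least $\Delta$ adjacencies. The network is drawn from the prior behind the BGe metric, and every structure has positive probability. The prior and the number $n$ of variables are fixed as $m$ grows, and we ignore logarithmic factors. If an ordering of the variables is known, the probability of such an error can be reduced to $m^{-\Delta/2}$. We show that without an ordering, for $3\le\Delta\le(n-5)^2/8$, no procedure achieves an exponent larger than $\min\{\gamma/2,\sqrt{2\Delta}+2\}$. Here $\gamma=\alpha-n+1$, and $\alpha$ is the number of degrees of freedom of the Wishart prior. The square-root limit holds for all priors with positive continuous densities. It comes from two equally sparse networks that share $O(n)$ of their $\Theta(n^2)$ adjacencies, and yet overlap in codimension $n-2$. Conversely, exact maximization of the BGe metric achieves the exponent $\min\{\gamma\ell/(2\ell+2),\ell/4\}$, where $\ell=\lceil\Delta/(2n)\rceil$. Thus, when $\Delta$ is a fixed fraction of $n^2$ in the stated range, the best possible exponent has order $\min\{\gamma,n\}$, and BGe attains this order.
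\end{abstract}

\section{Introduction}

Geiger and Heckerman (1994), referred to below as GH, derived the BGe metric for scoring Gaussian belief networks. Their derivation associates an event with each network structure. They observed that the events of two non-isomorphic structures may overlap, and they discarded the overlaps as sets of measure zero. A finite database, however, cannot distinguish an overlap from its neighborhood. The reliability of the metric therefore depends on how large overlaps are, and on how different the overlapping structures can be.

GH present their work as an extension of the classical problem of finding vanishing regression coefficients. In that problem an ordering of the variables is given, and large errors are very rare. An arc is missed only if its coefficient is of order $m^{-1/2}$, where $m$ is the number of cases. To miss $\Delta$ arcs takes $\Delta$ such accidents, and has probability about $m^{-\Delta/2}$. One might hope for a similar guarantee when the ordering is unknown.

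In this paper, we show that no procedure has such a guarantee, even when the data are drawn from the BGe prior itself. We identify two obstacles, and neither involves a weak arc. First, a single root with a large variance allows a whole path to be reversed, and the reversal moves every arc that enters the path. This limits the exponent to $\gamma/2$, where $\gamma=\alpha-n+1$ and $\alpha$ is the effective sample size of the Wishart prior. For $\alpha=n+2$, an error in about $n^2/8$ adjacencies thus has probability at least of order $m^{-3/2}$. Second, $O(\sqrt\Delta)$ equations among the parameters can make two networks that differ in $2\Delta$ adjacencies represent exactly the same distribution. This limits the exponent to $O(\sqrt\Delta)$ for every positive continuous prior.

We also prove a converse, which bounds the confusion between any two structures. It shows that the exponent $\gamma/2$ is nearly attained by BGe when $\Delta$ is large compared with $\gamma n$. It also shows that the two obstacles determine the best exponent, up to a constant factor, when $\Delta$ is a fixed fraction of $n^2$. For smaller $\Delta$ and large $\gamma$, our bounds match only if the errors are required to be concentrated on few variables (Corollary~\ref{cor:dense}). All results are asymptotic in $m$, with $n$ fixed.

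The closest earlier work is geometric. Uhler et al.\ (2013) and Lin et al.\ (2014) measure the set of distributions with a small partial correlation, which can mislead algorithms based on independence tests. Evans (2020) shows that structures with the same adjacencies can have the same tangent space, and derives limits on the power of any test between them. (He uses the word ``overlap'' in a different sense.) Drton et al.\ (2024) study how one accidental independence in a Gaussian network implies others. On the statistical side, Zuk et al.\ (2006) bound error probabilities for a fixed true network, and Lungu et al.\ (2026) obtain posterior rates for two Gaussian variables. Gao et al.\ (2022) and Daskalakis et al.\ (2025) give worst-case sample sizes when all conditional variances are equal. We know of no earlier result that determines how the best achievable error probability depends on the size of the error.

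Our first construction borrows an idea from the theory of cyclic models, where reversing a cycle shifts the parents of its nodes by one step (Richardson, 1996; Lacerda et al., 2008). The reduction to tests between two structures is the standard method of Le Cam.

\section{Gaussian Belief Networks}

We consider $n$ continuous variables $x_1,\ldots,x_n$. A {\em structure} $G$ is a directed acyclic graph on these variables, and $\Pi_i$ is the set of parents of $x_i$. A Gaussian belief network specifies a mean vector and, for each $x_i$, a conditional variance $v_i$ and a regression coefficient $b_{ji}$ for each parent $x_j$. We collect the variances and coefficients in a matrix $R$ with entries
\[
r_{ii}=v_i^{-1/2},\qquad r_{ij}=-b_{ji}v_i^{-1/2}\quad(x_j\in\Pi_i),
\]
and zeros elsewhere. The precision matrix is $W=\Sigma^{-1}=R'R$. We call the linear form $r_i\cdot x=\sum_jr_{ij}x_j$ the {\em row} of $x_i$, so that $x'Wx$ is the sum of the squares of the rows.

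The covariance matrices obtained in this way form a manifold $M_G$, on which the free entries of $R$ are smooth coordinates. Its dimension is $n$ plus the number of arcs. The event that GH associate with $G$ is the part of $M_G$ where no arc has a zero coefficient.

We write $\dist(G,H)$ for the number of pairs of variables that are adjacent in exactly one of $G$ and $H$. This distance ignores directions, so it vanishes for isomorphic structures. We also write $\ell(G,H)$ for the largest number of parents of a single variable, in either structure, that are not adjacent to that variable in the other structure. At least half of the disputed pairs are arcs of the same structure, and each of these arcs enters one of $n$ nodes. Hence
\begin{equation}\label{eq:pigeon}
\ell(G,H)\ge \dist(G,H)/(2n).
\end{equation}

\section{Error Probabilities for Gaussian Belief Networks}

We evaluate procedures under the assumptions that justify the BGe metric.

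\begin{assumption}\label{ass:data}
A structure $G$ is drawn with probability $p(G)$, where $p(G)>0$ for every $G$. Its parameters are drawn from a prior. The database $D$ consists of $m$ independent complete cases from the resulting network.
\end{assumption}

\begin{assumption}[BGe Prior]\label{ass:prior}
Given $G$ and $W$, the mean is normal with mean $\mu_0$ and precision $\nu W$, where $\nu>0$. The free entries of $R$ have density
\begin{equation}\label{eq:prior}
\rho(R|G)\ \propto\ e^{-\tr(T_0R'R)/2}\prod_{i=1}^n r_{ii}^{\gamma+|\Pi_i|-1},
\end{equation}
where $T_0$ is positive definite and $\gamma=\alpha-n+1>0$.
\end{assumption}

Equation~\ref{eq:prior} is the prior of GH, with the corrected rule for subsets of variables (Geiger and Heckerman, 2002; Kuipers et al., 2014). That rule gives the marginal precision of a set of $s$ variables a Wishart distribution with $\alpha-n+s$ degrees of freedom and the corresponding block of $T_0$. Equation~\ref{eq:prior} follows by applying the Bartlett decomposition to each set $\Pi_i\cup\{x_i\}$.

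The mean can be removed. Given $W$, the cases have mean $\mu_0$, and their covariance is $(I+\nu^{-1}{\bf 1}{\bf 1}')\otimes\Sigma$. An invertible affine map, which does not depend on $G$ or $W$, turns them into $m$ independent cases with mean zero and covariance $\Sigma$. Thus, we take the mean to be zero throughout this section and the Appendix.

A {\em procedure} is any rule, possibly randomized, that selects a structure $\hat G$ from $D$. The {\em BGe procedure} selects a maximizer of $p(G)\rho(D|G)$. The symbols $c$ and $C$ denote positive constants that may depend on everything except $m$ and the parameters of the network, and all bounds are asserted for sufficiently large $m$. Our main result is the following.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:data} and \ref{ass:prior} hold, let $3\le\Delta\le(n-5)^2/8$, and put $\ell=\lceil\Delta/(2n)\rceil$.
\begin{itemize}
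\item[(a)] Every procedure satisfies
\[
\Pr\{\dist(\hat G,G)\ge\Delta\}\ge c\,m^{-E^+},\qquad E^+=\min\Big\{\frac\gamma2,\ \sqrt{2\Delta}+2\Big\}.
\]
\item[(b)] The BGe procedure satisfies
\[
\Pr\{\dist(\hat G,G)\ge\Delta\}\le(\log m)^C m^{-E^-},\qquad E^-=\min\Big\{\frac{\gamma\ell}{2\ell+2},\ \frac\ell4\Big\}.
\]
\end{itemize}
\end{theorem}

Two special cases show how close the exponents are. If $\Delta\ge4\gamma n$, then
\[
\frac\gamma2\Big(1-\frac{2n}\Delta\Big)\le E^-\le E^+\le\frac\gamma2 .
\]
If $\Delta\ge\varepsilon n^2$, then for every $\gamma$,
\[
\frac\varepsilon8\min\{\gamma,n\}\le E^-\le E^+\le\frac12\min\{\gamma,n\}.
\]
These exponents should be compared with the following benchmark, which is proved in the Appendix.

\begin{proposition}[Known Ordering]\label{prop:order}
Under Assumptions~\ref{ass:data} and \ref{ass:prior}, there is a procedure that, when also given an ordering consistent with $G$, satisfies $\Pr\{\dist(\hat G,G)\ge\Delta\}\le(\log m)^Cm^{-\Delta/2}$.
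\end{proposition}

Both parts of Theorem~\ref{thm:main} reduce to bounds on the {\em affinity}
\[
A_m(G,H)=\int\min\{\rho(D|G),\rho(D|H)\}\,dD .
\]

\begin{lemma}\label{lem:aff}
(a) If $\dist(G,H)\ge2\Delta$, then every procedure misjudges at least $\Delta$ adjacencies with probability at least $\min\{p(G),p(H)\}A_m(G,H)$.

(b) The probability that $G$ is true and the BGe procedure selects $H$ is at most $A_m(G,H)$.

(c) Let $\lambda$ be a finite measure on a set $\Omega$. Suppose that maps from $\Omega$ to the parameters of $G$ and of $H$ carry $\lambda$ to measures no larger than the respective priors. Suppose also that, at each point of $\Omega$, the Kullback--Leibler divergence between the two resulting normal distributions is at most $K/m$. Then $A_m(G,H)\ge e^{-K}\lambda(\Omega)/2$.
\end{lemma}

\noindent{\bf Proof:} For (a), every answer is at distance at least $\Delta$ from $G$ or from $H$. For (b), the procedure selects $H$ only when $p(G)\rho(D|G)\le p(H)\rho(D|H)$. For (c), each marginal likelihood is at least the integral of the corresponding likelihood against $\lambda$, and a minimum of integrals is at least the integral of the minimum. Now apply the inequality $\int\min\{f,g\}\ge\frac12e^{-\mathrm{KL}(f,g)}$ of Bretagnolle and Huber (1979) to the two likelihoods of $m$ cases. \qed

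\subsection{Reversed Paths}

Let $k\ge4$ be even, with $2k+1\le n$. We name $2k+1$ of the variables $x_0,\ldots,x_k$ and $z_1,\ldots,z_k$. Any remaining variables are isolated, and receive the same parameters in both networks of each pair below.

The structure $G^0_k$ consists of the path $x_0\to x_1\to\cdots\to x_k$ and an arc from every $z_j$ to each of $x_2,x_4,\ldots,x_k$. The structure $H^0_k$ consists of the reversed path and an arc from every $z_j$ to each of $x_1,x_3,\ldots,x_{k-1}$. The two structures have equally many arcs, and $\dist(G^0_k,H^0_k)=k^2$.

\begin{theorem}\label{thm:path}
Under Assumption~\ref{ass:prior}, $A_m(G^0_k,H^0_k)\ge c\,m^{-\gamma/2}$.
\end{theorem}

\noindent{\bf Proof:} For $1\le t\le k$, let
\[
f_t=a_tx_{t-1}+c_tx_t+\sum_j\beta_{tj}z_j ,
\]
where the sum is present only for even $t$. Let all of these coefficients range over $[1,2]$, as well as the diagonal entries of $R$ for the $z_j$ and the isolated variables. The form $f_t$ can serve as the row of $x_t$ in $G^0_k$, and also as the row of $x_{t-1}$ in $H^0_k$. We use it in both ways. One row remains to be chosen in each network. We give $x_0$ the row $sx_0$ in $G^0_k$, and $x_k$ the row $sx_k/\tau$ in $H^0_k$, where
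\[
\tau=\prod_ta_t/c_t,\qquad 0<s<m^{-1/2}.
\]

Solving for $x_1,\ldots,x_k$ in turn, and using that $k$ is even, we find that $x_k$ equals $\tau x_0$ plus a bounded linear combination of the shared rows. Therefore $R_H=(I+sN)R_G$, up to a permutation of rows, where $N$ is bounded and has one nonzero row and a zero diagonal. Since $|I+sN|=1$, the divergence between the two distributions is
\[
\tfrac12\big(\|I+sN\|_F^2-n\big)=\tfrac12s^2\|N\|_F^2\le C/m .
\]
The variable $x_0$ is a root of $G^0_k$, the variable $x_k$ is a root of $H^0_k$, and $\tau$ is bounded above and below. By Equation~\ref{eq:prior}, both prior densities, expressed in our coordinates, are at least $c\,s^{\gamma-1}$. Apply Lemma~\ref{lem:aff}(c) to the measure with this density, whose mass is of order $m^{-\gamma/2}$. \qed

\medskip
Every regression coefficient in this construction has absolute value between $1/2$ and $2$. The only unusual parameter is the variance of the root.

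\subsection{Overlapping Events}

We next show that $2k-1$ equations can take the place of the large variance. Let $G_k$ be $G^0_k$ with the additional arcs $x_0\to x_t$ for $2\le t\le k$. Let $H_k$ be $H^0_k$ with the additional arcs $x_k\to x_t$ for $0\le t\le k-2$. Each structure has $k^2/2+2k-1$ arcs. They share only $k+1$ adjacencies, and $\dist(G_k,H_k)=k^2+2k-4$.

\begin{theorem}\label{thm:overlap}
The intersection $M_{G_k}\cap M_{H_k}$ contains a submanifold $Z$ that has codimension $2k-1$ in both manifolds, and on which no arc of either structure has a zero coefficient. Under Assumption~\ref{ass:prior}, $A_m(G_k,H_k)\ge c\,m^{-(2k-1)/2}$.
\end{theorem}

\noindent{\bf Proof:} Take $a_1,\ldots,a_k$ and $v_1,\ldots,v_k$ near $1$, take $g$ near $1/k$, and put $a_0=1$. For even $t$, take nonzero numbers $\beta_{tj}$ such that $\sum_t\beta_{tj}=0$ for each $j$. For odd $t$, put $\beta_{tj}=0$. Define
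\[
y_t=a_tx_t-a_{t-1}x_{t-1}-\sum_j\beta_{tj}z_j,\qquad s^2=2g-g^2\sum_tv_t>0 .
\]
The sum $\sum_ty_t$ telescopes to $a_kx_k-x_0$. Expanding the squares, we obtain
\begin{equation}\label{eq:bridge}
s^2x_0^2+\sum_{t=1}^k\frac{(y_t+gv_tx_0)^2}{v_t}
\ =\
s^2a_k^2x_k^2+\sum_{t=1}^k\frac{(y_t-gv_ta_kx_k)^2}{v_t},
\end{equation}
because both sides equal $\sum_ty_t^2/v_t+2ga_kx_0x_k$. On the left, the $t$th term is the square of a row for $x_t$ in $G_k$. On the right, it is the square of a row for $x_{t-1}$ in $H_k$. No arc has a zero coefficient, because $gv_1$ and $gv_k$ are less than $1$. Giving each $z_j$ the same arbitrary variance in both networks, we obtain a family of distributions that belongs to both.

Apart from the isolated variables, this family has
\[
2k+1+k(k/2-1)+k=k^2/2+2k+1
\]
free parameters, whereas each manifold has dimension $k^2/2+4k$. The difference is $2k-1$. To see that the family is a submanifold with this many dimensions, we recover its parameters smoothly from the regressions in $G_k$. For $t\ge2$, the variable $x_t$ has conditional variance $v_t/a_t^2$, and has coefficients $a_{t-1}/a_t$ on $x_{t-1}$ and $-gv_t/a_t$ on $x_0$. The case $t=2$ determines $ga_2$, and then $ga_1$. The variable $x_1$ has conditional variance $v_1/a_1^2$, and its coefficient on $x_0$ is $1/a_1-(ga_1)v_1/a_1^2$. This determines $a_1$. We then obtain $g$ and every $a_t$, $v_t$, and $\beta_{tj}$.

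For the affinity, choose coordinates $(\zeta,w)$ on $M_{G_k}$ near a point of $Z$, where $w\in\mathbb{R}^{2k-1}$ and $Z=\{w=0\}$. Choose such coordinates on $M_{H_k}$ as well, with the same $\zeta$ along $Z$. Both priors have positive continuous densities in these coordinates. Let $\lambda$ be a small multiple of Lebesgue measure on the set where $\zeta$ lies in a fixed small ball and $|w|\le m^{-1/2}$. Points with the same coordinates have covariance matrices that differ by $O(m^{-1/2})$ and lie in a compact set of positive-definite matrices. Their divergence is thus $O(1/m)$, and Lemma~\ref{lem:aff}(c) applies. \qed

\medskip
For $n=2k+1$, the events of $G_k$ and $H_k$ therefore overlap in codimension $n-2$, although the structures disagree on about half of all pairs of variables.

\subsection{General Pairs of Structures}\label{sec:general}

We now show that no pair of structures behaves much worse. Fix a positive-definite $\Sigma$. We give linear forms in $x$, and also quadratic forms in $x$, the covariance inner product under the normal distribution with mean zero and covariance $\Sigma$. For linear forms $u_1,\ldots,u_4$,
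\begin{equation}\label{eq:wick}
\ip{u_1u_2}{u_3u_4}=\ip{u_1}{u_3}\ip{u_2}{u_4}+\ip{u_1}{u_4}\ip{u_2}{u_3}.
\end{equation}
Equivalently, $\|x'Kx\|=\sqrt2\,\|\Sigma^{1/2}K\Sigma^{1/2}\|_F$ for symmetric $K$.

For each structure $G$, fix an ordering consistent with it. Let $e_i$ be the residual of $x_i$ after regression on all of its predecessors, scaled to have variance one. The $e_i$ are orthonormal. By Equation~\ref{eq:wick}, the space of quadratic forms is the orthogonal sum of the lines spanned by the $e_i^2$ and the spaces $\{e_iy\}$, where $y$ ranges over linear forms in the predecessors of $x_i$. Moreover, $\|e_iy\|=\|y\|$ for such $y$.

Let $\cT_G$ be the span of the forms $e_i^2$ and $e_ix_j$ with $x_j\in\Pi_i$, and let $P_G$ be the orthogonal projection onto $\cT_G$. These objects are defined for every $\Sigma$. When $\Sigma\in M_G$, we have $e_i=r_i\cdot x$, and a variation $dR$ changes $x'Wx$ by
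\begin{equation}\label{eq:tangent}
q=2\sum_ie_i\,(dr_i\cdot x).
\end{equation}
In that case, $\cT_G$ is the tangent space of $M_G$.

The projections depend on $\Sigma$ in a complicated way. Nonetheless, their difference always has a minor equal to one.

\begin{lemma}\label{lem:tri}
Let $L$ index parents of $x_a$ in $G$ that are not adjacent to $x_a$ in $H$. For $b,b'\in L$, let $U_{b'b}$ be the coefficient of the monomial $x_ax_{b'}$ in $(P_G-P_H)(x_ax_b)$. For every $\Sigma$, the matrix $U$ has a unit diagonal and is triangular in the ordering of $H$.
\end{lemma}

\noindent{\bf Proof:} Consider either structure, with projection $P$, and suppose that $x_j$ precedes $x_i$ in its ordering. Let $\pi_i$ be the orthogonal projection of linear forms onto the span of the parents of $x_i$. Write $x_i=\sigma e_i+y$, where $y$ is a form in the predecessors of $x_i$. The projection $P$ sends $e_ix_j$ to $e_i\pi_i(x_j)$, and it preserves the space of quadratic forms in the predecessors of $x_i$. Hence
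\begin{equation}\label{eq:lead}
P(x_ix_j)=x_i\,\pi_i(x_j)+(\mbox{a quadratic form in the predecessors of }x_i).
\end{equation}

In $G$, we have $\pi_a(x_b)=x_b$. Thus $P_G$ contributes the identity matrix to $U$. In $H$, there are two cases. If $x_b$ precedes $x_a$, then Equation~\ref{eq:lead} with $i=a$ contains no monomial $x_ax_{b'}$ with $b'\in L$, because $x_{b'}$ is not a parent of $x_a$. If $x_a$ precedes $x_b$, we use Equation~\ref{eq:lead} with $i=b$. The first term does not involve $x_a$, which is not a parent of $x_b$. The second term contains $x_ax_{b'}$ only if $x_{b'}$ precedes $x_b$. Thus $P_H$ contributes a strictly triangular matrix. \qed

\medskip
The lemma bounds the size of every overlap.

\begin{theorem}\label{thm:codim}
Let $Z\subseteq M_G\cap M_H$ be a submanifold with codimensions $c_G$ in $M_G$ and $c_H$ in $M_H$. Let $\kappa$ be the condition number of any one matrix in $Z$. Then
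\[
c_G+c_H\ge\ell(G,H)\ge\frac{\dist(G,H)}{2n}
\qquad\mbox{and}\qquad
c_G+c_H\ge\frac{\dist(G,H)}\kappa .
\]
\end{theorem}

\noindent{\bf Proof:} At a point of $Z$, the tangent space of $Z$ lies in $\cT_G\cap\cT_H$. Consequently, $P_G-P_H$ has rank at most $c_G+c_H$. By Lemma~\ref{lem:tri}, its rank is at least $\ell(G,H)$.

For the second bound, give $x'Kx$ the norm $\|K\|_F$, for which the monomials are orthogonal. A difference of orthogonal projections has norm at most $1$, so in the new norm $P_G-P_H$ has norm at most $\kappa$. By Lemma~\ref{lem:tri}, applied to both structures, $\dist(G,H)$ of its diagonal entries in the monomial basis equal $\pm1$. The absolute values of the diagonal entries of a matrix sum to at most its rank times its norm. \qed

\medskip
Since $\ell(G_k,H_k)\ge k$, any overlap of $G_k$ and $H_k$ has codimension at least $k/2$. More generally, Theorems~\ref{thm:overlap} and \ref{thm:codim} show that the least codimension of an overlap, among pairs with equally many arcs and distance of order $n^2$, has order $n$.

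A bound on codimension does not by itself bound the affinity. Two manifolds may also approach each other at infinity, as they do in Theorem~\ref{thm:path}. The next theorem, which is proved in the Appendix, accounts for both effects.

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass:prior}, any two structures with $\ell=\ell(G,H)\ge1$ satisfy
\[
A_m(G,H)\le(\log m)^Cm^{-E(\ell)},\qquad E(\ell)=\min\Big\{\frac{\gamma\ell}{2\ell+2},\frac\ell4\Big\}.
\]
\end{theorem}

\subsection{The Best Exponent}

\noindent{\bf Proof of Theorem~\ref{thm:main}:} Let $k$ be the least even integer with $k^2\ge2\Delta$. Then $4\le k<\sqrt{2\Delta}+2$, and so $2k+1\le n$. The pairs $(G^0_k,H^0_k)$ and $(G_k,H_k)$ both have distance at least $2\Delta$. Part (a) follows from Lemma~\ref{lem:aff}(a) and Theorems~\ref{thm:path} and \ref{thm:overlap}. For part (b), sum the bound of Lemma~\ref{lem:aff}(b) over all pairs at distance at least $\Delta$. Then use Equation~\ref{eq:pigeon}, Theorem~\ref{thm:upper}, and the fact that $E(\ell)$ increases with $\ell$. \qed

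\medskip
The bounds match at every scale if errors are measured by their density. Say that a procedure makes an {\em error of density $h$} if some nonempty set $Y$ of variables contains at least $h|Y|$ pairs whose adjacency is misjudged.

\begin{corollary}\label{cor:dense}
Let Assumptions~\ref{ass:data} and \ref{ass:prior} hold, and let $h$ be an integer with $1\le h\le(n-5)/8$. Every procedure makes an error of density $h$ with probability at least $c\,m^{-\min\{\gamma/2,\,4h+2\}}$. The BGe procedure does so with probability at most $(\log m)^Cm^{-\min\{\gamma/4,\,h/8\}}$.
\end{corollary}

\noindent{\bf Proof:} Take $k=4h+2$. For either of our two pairs, any answer differs from one member of the pair on at least $k^2/2\ge h(2k+1)$ pairs among the $2k+1$ named variables. The first claim follows as in Lemma~\ref{lem:aff}(a). For the second, the argument for Equation~\ref{eq:pigeon}, applied within $Y$, gives $\ell(G,\hat G)\ge h/2$. Apply Lemma~\ref{lem:aff}(b) and Theorem~\ref{thm:upper}. \qed

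\medskip
Thus, the best exponent for errors of density $h$ is within absolute constant factors of $\min\{\gamma,h\}$. Such an error involves at least $h(2h+1)$ pairs, so with a known ordering the exponent is at least $h^2$.

\section{Other Priors and Causal Networks}

For causal networks, GH drop the requirement of score equivalence. They propose the BGp metric, in which effective sample sizes vary among variables and parent sets, and the still more general BG metric. The square-root limit survives this freedom whenever the densities are positive and continuous.

\begin{theorem}\label{thm:any}
Let Assumption~\ref{ass:data} hold, and let $3\le\Delta\le(n-5)^2/8$. Suppose that, for each structure, the mean and $R$ have a joint prior density that is positive and continuous wherever no arc has a zero coefficient. Then every procedure satisfies $\Pr\{\dist(\hat G,G)\ge\Delta\}\ge c\,m^{-(\sqrt{2\Delta}+2)}$.
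\end{theorem}

\noindent{\bf Proof:} No coefficient vanishes near the submanifold $Z$ of Theorem~\ref{thm:overlap}. The bound on the affinity in that theorem therefore holds with the same proof, once the mean is included among the coordinates $\zeta$. Choose $k$ as in the proof of Theorem~\ref{thm:main}, and apply Lemma~\ref{lem:aff}(a). \qed

\medskip
This theorem uses neither parameter independence nor parameter modularity. It also covers priors that vanish at zero coefficients in order to discourage weak arcs, such as the nonlocal priors studied by Altomare et al.\ (2013), provided that they are proper and otherwise positive and continuous.

\section{Summary and Future Work}

Overlaps of measure zero limit every method for learning Gaussian networks. When the number of misjudged adjacencies is a fixed fraction of $n^2$, below $1/8$, the best error exponent under the BGe prior has order $\min\{\gamma,n\}$. With a known ordering, an exponent of order $n^2$ is attainable. Exact maximization of the BGe metric reaches the best order, so no other metric or search procedure can improve its exponent by more than a constant factor.

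Two questions remain. First, when $\gamma$ is large and $\Delta$ is much smaller than $n^2$, we have placed the best exponent only between constant multiples of $\Delta/n$ and $\sqrt\Delta$. We expect the square root to be correct. Second, our constants depend on $n$, and those in the lower bounds may be very small. It would be useful to know the rates when $n$ grows with $m$.

\section*{References}

\begin{description}\small
\item Altomare, D., Consonni, G., and La Rocca, L. (2013). Objective Bayesian search of Gaussian directed acyclic graphical models for ordered variables with non-local priors. {\em Biometrics}, 69.
\item Bochnak, J., Coste, M., and Roy, M.-F. (1998). {\em Real Algebraic Geometry}. Springer.
\item Bretagnolle, J. and Huber, C. (1979). Estimation des densit\'es: risque minimax. {\em Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 47.
\item Daskalakis, C., Kandiros, V., and Yao, R. (2025). Learning Gaussian DAG models without condition number bounds. arXiv:2511.06164.
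\item Drton, M., Henckel, L., Hollering, B., and Misra, P. (2024). Faithlessness in Gaussian graphical models. arXiv:2404.05306.
\item Evans, R. J. (2020). Model selection and local geometry. {\em Annals of Statistics}, 48.
\item Gao, M., Tai, W. M., and Aragam, B. (2022). Optimal estimation of Gaussian DAG models. arXiv:2201.10548.
\item Geiger, D. and Heckerman, D. (1994). Learning Gaussian networks. Revised 2021, arXiv:1302.6808.
\item Geiger, D. and Heckerman, D. (2002). Parameter priors for directed acyclic graphical models and the characterization of several probability distributions. {\em Annals of Statistics}, 30. Revised 2021, arXiv:2105.03248.
\item Kuipers, J., Moffa, G., and Heckerman, D. (2014). Addendum on the scoring of Gaussian directed acyclic graphical models. {\em Annals of Statistics}, 42.
\item Lacerda, G., Spirtes, P., Ramsey, J., and Hoyer, P. O. (2008). Discovering cyclic causal models by independent components analysis. In {\em Uncertainty in Artificial Intelligence}.
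\item Lin, S., Uhler, C., Sturmfels, B., and B\"uhlmann, P. (2014). Hypersurfaces and their singularities in partial correlation testing. {\em Foundations of Computational Mathematics}, 14.
\item Lungu, V., Dhir, A., van der Wilk, M., and Kontoyiannis, I. (2026). The relative value of interventional and observational samples in Bayesian causal linear Gaussian models. arXiv:2603.26460.
\item Richardson, T. (1996). A polynomial-time algorithm for deciding Markov equivalence of directed cyclic graphical models. In {\em Uncertainty in Artificial Intelligence}.
\item Uhler, C., Raskutti, G., B\"uhlmann, P., and Yu, B. (2013). Geometry of the faithfulness assumption in causal inference. {\em Annals of Statistics}, 41.
\item Zuk, O., Margel, S., and Domany, E. (2006). On the number of samples needed to learn the correct structure of a Bayesian network. arXiv:1206.6862.
\end{description}

\section*{Appendix}

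We put $\eta=(\log m)/\sqrt m$, and write $X\lesssim Y$ for $X\le(\log m)^CY$. Constants in $O(\cdot)$ do not depend on $\Sigma$. A probability is {\em negligible} if it is smaller than every power of $1/m$. Let $\delta(\Sigma,\tilde\Sigma)$ be the least $t$ such that $e^{-t}\Sigma\preceq\tilde\Sigma\preceq e^t\Sigma$. This is a metric on positive-definite matrices. We use three elementary facts.

\begin{itemize}
\item[(F1)] Let $S$ be the matrix of sample second moments. The event $\delta(S,\Sigma)>\eta$ has negligible probability, uniformly in $\Sigma$. Indeed, the distribution of $\Sigma^{-1/2}S\Sigma^{-1/2}$ does not depend on $\Sigma$, and Bernstein's inequality applies to its entries.

\item[(F2)] Suppose that $\delta(\Sigma,\tilde\Sigma)\le2\eta$. Then the standardized residual of any variable on any set of other variables changes by $O(\eta)$ in norm when $\Sigma$ is replaced by $\tilde\Sigma$. To see this, apply the Gram--Schmidt process under $\Sigma$ to the set and then to the variable. In the resulting basis, $\tilde\Sigma$ becomes $I+O(\eta)$, and so does its Cholesky factor. It follows that inner products of standardized residuals, including partial correlations, change by $O(\eta)$.

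\item[(F3)] Use the coordinates $\theta=(\log r_{ii},r_{ij})$ on $M_G$. Call the set where
\[
e^{-(\log m)^2}\le r_{ii}\le\log m,\qquad|r_{ij}|\le\log m
\]
the {\em box} of $G$. By Equation~\ref{eq:prior}, its complement has negligible prior probability. The box has volume $\lesssim1$. Within it, $\|W\|\lesssim1$, and the prior density of $\theta$ is $\lesssim\prod_ir_{ii}^\gamma=|\Sigma|^{-\gamma/2}$.
\end{itemize}

\begin{oldresult}{Proposition~\ref{prop:order}}
Given an ordering consistent with $G$, there is a procedure with $\Pr\{\dist(\hat G,G)\ge\Delta\}\lesssim m^{-\Delta/2}$.
\end{oldresult}

\noindent{\bf Proof:} Let $\hat R$ be the matrix of the complete network with the given ordering and covariance $S$. Its rows are standardized residuals. By (F1)--(F3), there is a fixed threshold $t_m\lesssim\eta$ such that, except with negligible probability, every entry of $\hat R-R$ is at most $t_m$ in absolute value. Select the arcs with $|\hat r_{ij}|>t_m$. Then no false arc is selected, and every missed arc has $|r_{ij}|\le2t_m$. Given the diagonal of $R$, its other free entries are jointly normal with a fixed nonsingular covariance matrix. Hence, the probability that $\Delta$ of them are this small is $O(t_m^\Delta)$. \qed

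\begin{oldresult}{Theorem~\ref{thm:upper}}
If $\ell=\ell(G,H)\ge1$, then $A_m(G,H)\lesssim m^{-E}$, where $E=\min\{\gamma\ell/(2\ell+2),\ell/4\}$.
\end{oldresult}

\noindent{\bf Proof:} We construct a test between $G$ and $H$. For a linear map $X$ with singular values $s_1\ge s_2\ge\cdots$, define
\[
\Psi(X)=\prod_j\max\{1,s_j/\eta\}=\max_{p\ge0}\ \eta^{-p}s_1\cdots s_p .
\]
If each singular value changes by $O(\eta)$, then $\Psi$ changes by a bounded factor. For every positive-definite $\Sigma$, put
\[
\phi_G(\Sigma)=|\Sigma|^{\gamma/2}\,\Psi\big((I-P_H)P_G\big),\qquad
\phi_H(\Sigma)=|\Sigma|^{\gamma/2}\,\Psi\big((I-P_G)P_H\big).
\]
We show that these functions vary slowly, that their product is large, and that each is rarely large where the two manifolds are close.

\medskip\noindent{\em Step 1: $\phi_G$ and $\phi_H$ change by bounded factors over $\delta$-distance $2\eta$.}

For either structure, list the predecessors of each $x_i$, with its parents first. Let $w_{ij}$ be the standardized residual of a predecessor $x_j$ on the variables before it in this list. The forms $e_i^2/\sqrt2$ and $e_iw_{ij}$ are an orthonormal basis of the quadratic forms. The $e_iw_{ij}$ for which $x_j$ is not a parent span the orthogonal complement of $\cT$, and the remaining basis elements span $\cT$.

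In these bases, the entries of $(I-P_H)P_G$, as a map from $\cT_G$ to $\cT_H^\perp$, are fixed polynomials in inner products of standardized residuals, by Equation~\ref{eq:wick}. By (F2), these entries change by $O(\eta)$, and hence so do the singular values. The determinant $|\Sigma|$ changes by a bounded factor. The argument for $\phi_H$ is symmetric.

\medskip\noindent{\em Step 2: if $\|W\|\lesssim1$, then $\phi_G\phi_H\gtrsim m^{2E}$.}

We have
\[
P_G-P_H=(I-P_H)P_G-P_H(I-P_G).
\]
The first term maps $\cT_G$ to $\cT_H^\perp$ and vanishes on $\cT_G^\perp$. The second maps $\cT_G^\perp$ to $\cT_H$, vanishes on $\cT_G$, and is the adjoint of $(I-P_G)P_H$. Thus, the nonzero singular values of $P_G-P_H$ are those of the two terms taken together, and
\[
\phi_G\phi_H=|\Sigma|^\gamma\,\Psi(P_G-P_H).
\]

By symmetry, we may assume that Lemma~\ref{lem:tri} applies with $|L|=\ell$. Its matrix is $U=J_2(P_G-P_H)J_1$, where $J_1$ sends $u\in\mathbb{R}^L$ to $x_a\sum_bu_bx_b$, and $J_2$ extracts the coefficients of the monomials $x_ax_b$. The formula for $\|x'Kx\|$ gives $\|J_2\|\le\|W\|\lesssim1$. By Equation~\ref{eq:wick},
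\[
|J_1^*J_1|=\big|\sigma_{aa}\Sigma_{LL}+\Sigma_{La}\Sigma_{aL}\big|\le2\sigma_{aa}^\ell\,|\Sigma_{LL}| .
\]
Every conditional variance is at least $1/\|W\|$. Therefore $|\Sigma|\gtrsim1$, and every principal minor of $\Sigma$ is $\lesssim|\Sigma|$. In particular, $|J_1^*J_1|\lesssim|\Sigma|^{\ell+1}$. Since $|U|=1$, the singular values of $P_G-P_H$ satisfy
\[
1\le\|J_2\|^\ell\,s_1\cdots s_\ell\,|J_1^*J_1|^{1/2}\lesssim s_1\cdots s_\ell\,|\Sigma|^{(\ell+1)/2}.
\]
Put $\omega=\min\{1,2\gamma/(\ell+1)\}$. Because $\Psi\ge1$, we have $\Psi\ge\Psi^\omega\ge(\eta^{-\ell}s_1\cdots s_\ell)^\omega$. Consequently,
\[
\phi_G\phi_H\gtrsim|\Sigma|^{\gamma-\omega(\ell+1)/2}\,m^{\omega\ell/2}\gtrsim m^{\omega\ell/2}=m^{2E}.
\]

\medskip\noindent{\em Step 3: let $N_G$ be the part of the box of $G$ that lies within $\delta$-distance $2\eta$ of $M_H$. For all $t>0$, the prior probability under $G$ of $N_G\cap\{\phi_G\ge t\}$ is $\lesssim1/t$.}

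By (F3) and Markov's inequality, it suffices to prove that
\begin{equation}\label{eq:integral}
\int_{N_G}\Psi\big((I-P_H)P_G\big)\,d\theta\lesssim1 .
\end{equation}

Use the lists of Step 1 for $H$, and write $\tilde e_i$ for the residuals $e_i$ of $H$. For each predecessor $x_j$ of $x_i$ that is not a parent, let $u_{ij}$ be the standardized residual of $x_i$ on the variables listed before $x_j$. Let $f_{ij}=\ip{u_{ij}}{w_{ij}}$ be the corresponding partial correlation, and let $F$ be the vector of all the $f_{ij}$. On $M_H$, we have $F=0$ and $u_{ij}=\tilde e_i$. By (F2), on $N_G$ we have $|F|=O(\eta)$ and $\|u_{ij}-\tilde e_i\|=O(\eta)$.

Suppose that $x'Wx$ is varied by $q$. The expectation of a fixed quadratic form $q_1$ then varies by $-\frac12\ip q{q_1}$. The variation of the regression coefficients does not affect a partial covariance to first order, because residuals are orthogonal to the regressors. Hence, on $N_G$,
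\[
df_{ij}=-\tfrac12\big\langle q,\ u_{ij}w_{ij}-\tfrac12f_{ij}(u_{ij}^2+w_{ij}^2)\big\rangle
=-\tfrac12\ip q{\tilde e_iw_{ij}}+O(\eta\|q\|).
\]
The forms $\tilde e_iw_{ij}$ that occur here are an orthonormal basis of $\cT_H^\perp$. So the singular values of $2\,dF$ on $\cT_G$ differ by $O(\eta)$ from those of $(I-P_H)P_G$.

Next, we pass to the coordinates $\theta$. Write $dr_i\cdot x=(d\log r_{ii})\,e_i+y_i$, where $y_i$ is a form in the parents of $x_i$ in $G$. By Equation~\ref{eq:tangent},
\[
\|q\|^2=4\sum_i\big(2(d\log r_{ii})^2+\|y_i\|^2\big).
\]
Also $|dr_i|^2\le\|W\|\big((d\log r_{ii})^2+\|y_i\|^2\big)$. Thus $d\theta\mapsto q$ is a bijection onto $\cT_G$, and $|d\theta|\lesssim\|q\|$. It follows that
\[
\Psi\big((I-P_H)P_G\big)\lesssim\Psi\Big(\frac{\partial F}{\partial\theta}\Big)
\le\sum_{p\ge0}\ \sum_{|A|=|B|=p}\eta^{-p}\,\Big|\det\frac{\partial F_A}{\partial\theta_B}\Big| .
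\]
Here $A$ and $B$ are sets of components of $F$ and $\theta$, and the term for $p=0$ is $1$. The last inequality holds because the product of the $p$ largest singular values of a matrix is at most the Euclidean norm of the vector of its minors of order $p$.

Fix $A$, $B$, and the coordinates outside $B$. A solution $\theta_B$ of $F_A=y$ at which the determinant is nonzero is isolated. The function $F$ is semialgebraic in $R$, and the fibers of a semialgebraic map have a uniformly bounded number of connected components (Bochnak et al., 1998, Section 9.3). Hence the number of such solutions is bounded, independently of $y$ and of the fixed coordinates. On $N_G$, the values of $F_A$ lie in a cube of side $O(\eta)$. By the change-of-variables formula with multiplicities, the integral of the absolute determinant over the corresponding slice of $N_G$ is $O(\eta^p)$. The remaining coordinates range over a set of volume $\lesssim1$. This proves Equation~\ref{eq:integral}. The same argument applies with $G$ and $H$ exchanged.

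\medskip\noindent{\em Step 4: the test.}

Let $K_G$ be the box of $G$ with the set $N_G\cap\{\phi_G\ge t\}$ removed, and define $K_H$ symmetrically. Suppose that $\Sigma\in K_G$ and $\tilde\Sigma\in K_H$ are within distance $2\eta$. Then $\Sigma\in N_G$ and $\tilde\Sigma\in N_H$, so that $\phi_G(\Sigma)<t$ and $\phi_H(\tilde\Sigma)<t$. By Step 1, $\phi_G(\Sigma)\phi_H(\Sigma)=O(t^2)$. This contradicts Step 2 if we choose $t=m^E/(\log m)^{C}$ with $C$ large enough.

For this $t$, no matrix lies within distance $\eta$ of both $K_G$ and $K_H$. Let $V$ be the event that $S$ lies within distance $\eta$ of $K_G$. By (F1), (F3), and Step 3,
\[
A_m(G,H)\le\Pr(V^c\mid G)+\Pr(V\mid H)\lesssim1/t\lesssim m^{-E}.\quad\qed
\]

\end{document}
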